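# State-wise Constrained Policy Compression: The Exact Trade-off between Memory and Safety

Claude

*Autonomous unpublished manuscript*

## Abstract

State-wise safety in reinforcement learning can be posed as a Maximum Markov decision process (MMDP), which bounds the expected maximum of each of $m$ costs along a trajectory. An MMDP policy carries $m$ running maxima, so it has exponentially many memory states. We determine how much of this memory is needed. For $0/1$ costs and every fixed $d$, any policy can be compressed to $\tilde O(m^{1/d})$ bits so that its reward is unchanged and every constraint value grows by a factor of at most $d$. This is optimal, including the constant: with $m^\beta$ bits, where $1/\beta$ is not an integer, the worst-case factor tends to exactly $\lceil 1/\beta\rceil$. We then show that polynomially many memory states suffice for any number of constraints, at the price of a polylogarithmic factor and an inverse-polynomial additive error. As a result, approximate feasibility of an MMDP is in NP for a polylogarithmic factor. We prove that it is PSPACE-hard for every constant factor.

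## 1 Introduction

Reinforcement learning (RL) is difficult to deploy where one bad step can ruin a task. The classical remedy is the constrained Markov decision process (CMDP), which bounds expected sums of costs. Such constraints require no memory. Every policy can be replaced by a Markov policy with the same state-action distribution at each step (Derman & Strauch, 1966). This preserves the reward and all cumulative costs, however many there are.

State-wise constraints concern the worst step of a trajectory. Zhao et al. (2024) handle them with the *Maximum Markov decision process* (MMDP), which bounds the expected maximum of each of $m$ costs. For a $0/1$ cost, this bounds the probability of ever touching a given hazard. Their algorithm, State-wise Constrained Policy Optimization (SCPO), makes the problem additive by appending the $m$ running maxima to the state. The policy then has up to $2^m$ memory states even for $0/1$ costs. This matters as soon as each obstacle or bystander receives its own constraint.

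Discarding the running maxima by the Derman–Strauch construction guarantees only that the constraint values grow by at most the horizon $H$. We ask what is possible between these extremes.

Our starting point is that an agent does not need its true past. It may replace a stretch of its history by a resampled stretch with the same endpoints, which can be looked up from the endpoints alone. When such replacements are nested, each level adds one to the loss factor. A nested family of hard instances shows that no use of memory does better. A second construction merges resampled histories that meet in the same state, and brings the policy down to polynomial size.

The table gives the resulting trade-off for $m$ indicator costs in an MDP of size $n=\mathrm{poly}(m)$. Here $\eta>0$ is any constant. All upper bounds preserve the reward exactly.

| Memory $B$ in bits | Worst-case growth of the constraint values |
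|---|---|
| $m$ (the MMDP) | $1$ |
| $m^\beta$, with $1/\beta$ not an integer | tends to exactly $\lceil 1/\beta\rceil$ |
| at least $\log^{2+\eta}n$ | $\Theta(1+\log m/\log B)$ |
| $O(\log n)$ | $O(\log^{2+\eta}n)$, plus an additive $1/\mathrm{poly}(n)$ |

For example, about $\sqrt m$ bits achieve a factor of $2$, whereas any constant factor below $2$ requires $\Omega(m)$ bits. The same trade-off holds with $H$ in place of $m$. In that form, one compressed policy works for all cost functions at once.

## 2 Related Work

### 2.1 Cumulative Safety

A CMDP depends on a policy only through its state-action distributions (Altman, 1999). This is why methods such as constrained policy optimization (Achiam et al., 2017) need no memory. Our compressed policies preserve these distributions too. In addition they control trajectory maxima, which the distributions do not determine.

### 2.2 State-wise Safety and Trajectory Objectives

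**State augmentation.** Running maxima are appended to the state in SCPO and in max-reward RL (Veviurko et al., 2024). For several reachability objectives, Etessami et al. (2008) construct policies whose memory is exponential in the number of objectives. Randour et al. (2017) prove that this is necessary and that the problem is PSPACE-hard. These results concern exact feasibility. Our lower bound nests a variant of their gadget, in which the agent must recall a random string. Delgrange et al. (2020) study the search for policies with a prescribed memory bound.

**Submodular rewards.** A trajectory maximum is a monotone submodular function. Maximizing such functions in an MDP is studied by Wang et al. (2020), Prajapat et al. (2024) and De Santi et al. (2024). The closest earlier work is Rohwedder & Zenklusen (2026). They obtain an $O(\log H)$-approximation whose decisions depend on only $O(\log H)$ earlier states. Their inequality bounds a submodular reward from below. Safety needs the opposite inequality, for many functions simultaneously and with no loss of additive reward. Our Theorem 1 is a counterpart of their result for costs. To our knowledge, Theorems 2–4 have no earlier counterpart for these constraints.

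**Techniques.** Recursion through intermediate states goes back to Savitch (1970), and was used for submodular walks by Chekuri & Pál (2005). Comparing a process with a conditionally independent copy is the method of decoupling (de la Peña & Giné, 1999). Section 5 combines particle resampling (Gordon et al., 1993) with shared random priorities, as in min-hashing (Broder, 1997) and Poisson functional representation (Li & El Gamal, 2018). Our hardness proof starts from the theorem of Condon et al. (1997) on random debaters.

## 3 Problem Formulation

### 3.1 Preliminaries

We consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, horizon $H$, kernels $P_t(s'|s,a)$ and a fixed initial state. A random initial state can be modeled by one extra step. Logarithms are in base 2.

A *transition* is a tuple $e=(t,s,a,s')$ with $0\le t<H$, so there are $n=H|\mathcal S|^2|\mathcal A|$ transitions. A *history* is an initial segment of a trajectory $\tau$, and we identify it with its set of transitions. A policy $\pi$ maps histories to action distributions. Its return is $\mathcal J_0(\pi)=\mathbb E_\pi\sum_{e\in\tau}R(e)$, where $R$ may include a discount.

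Two policies have the *same marginals* if every transition has the same probability of occurring under both. They then have the same return, the same cumulative costs, and the same expected cost at every step.

### 3.2 Maximum Markov Decision Process

Let $C_1,\dots,C_m$ be nonnegative functions of a transition. Let $M_{it}$ be the largest value of $C_i$ before time $t$, with $M_{i0}=0$. An MMDP maximizes $\mathcal J_0(\pi)$ subject to
$$\mathcal J_{D_i}(\pi):=\mathbb E_\pi\Big[\max_{e\in\tau}C_i(e)\Big]\le w_i,\qquad i=1,\dots,m .$$
The notation follows Zhao et al. (2024), who write the maximum as a sum of increments $D_i$.

More generally, a *trajectory cost* is a monotone submodular function $f$ on sets of transitions with $f(\emptyset)=0$. Thus
$$f(Y\mid X):=f(X\cup Y)-f(X)$$
is nonnegative and nonincreasing in $X$. Examples are $\max_{e\in X}C_i(e)$ and the indicator that this maximum exceeds a threshold.

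### 3.3 Memory-Bounded Policies

A *$B$-bit controller* has a memory $z_t$ with at most $2^B$ values and a fixed $z_0$. Its action is a function of $(t,s_t,z_t)$. Its next memory is a function of $z_t$ and the transition just made.

A *$B$-bit policy* draws a $B$-bit controller at random before the episode. This includes randomized actions and memory updates, since all coins can be tossed in advance. Our lower bounds do not charge for the initial draw. Charging for it would barely affect the upper bounds. By Carathéodory's theorem, a mixture of $m+2$ controllers reproduces the vector $(\mathcal J_0,\mathcal J_{D_1},\dots,\mathcal J_{D_m})$, and the chosen index takes $\log(m+2)$ bits.

The *price of $B$ bits* in an MMDP is the infimum of all $\alpha$ with the following property. For every policy $\pi$, some $B$-bit policy $\pi'$ satisfies
$$\mathcal J_0(\pi')\ge\mathcal J_0(\pi),\qquad \mathcal J_{D_i}(\pi')\le\alpha\,\mathcal J_{D_i}(\pi)\quad\text{for all } i.$$

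## 4 State-wise Constrained Policy Compression

We say that $\pi$ has $N$ *stages* if transitions can be marked along each trajectory so that:

1. Whether a transition is marked depends only on that transition and the earlier marked ones.
2. The action distribution depends only on the time, the state and the marked transitions so far.
3. The last transition is marked, and at most $N$ transitions are marked.

A stage is a run of transitions up to and including the next marked one. After time $H$ all stages are empty. Every policy has $H$ stages, since we may mark every transition.

Fix $d\ge1$ and put $k=\lceil N^{1/d}\rceil$. For a history $g$ ending at a stage boundary, let $Q_\ell(g)$ be the law of the history obtained by running $\pi$ from $g$ for $k^\ell$ more stages. The *endpoint* of a history consists of its length and its last state.

Before the episode, draw a table with independent entries
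$$T(\ell,g,p)\sim Q_\ell(g)\ \text{conditioned on having endpoint }p,$$
wherever the condition has positive probability. The compressed policy executes $\mathrm{Run}(\emptyset,d)$, defined as follows.

> **$\mathrm{Run}(g,1)$.** Follow $\pi$ for $k$ stages as if the history so far were $g$. Store the marked transitions.
>
> **$\mathrm{Run}(g,\ell)$ for $\ell\ge2$.** Set $g_0=g$. For $j=1,\dots,k$: execute $\mathrm{Run}(g_{j-1},\ell-1)$, store the current time and state as $p_j$, and set $g_j=T(\ell-1,g_{j-1},p_j)$.

A call erases what it stored when it returns. The histories $g_j$ need not be stored, because the table and the endpoints determine them.

**Theoretical Guarantees for Compression.** We first bound the loss of this policy.

**Theorem 1 (Compression Bound).** *Let $\pi$ be any policy and $d\ge1$ an integer.*

*(a) For $B=dH^{1/d}\log(n+1)$, there is a $B$-bit policy $\pi'$ with the same marginals as $\pi$ such that*
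$$\mathbb E_{\pi'}f(\tau)\le d\;\mathbb E_\pi f(\tau)\qquad\text{for every trajectory cost } f.$$

*(b) Suppose each $C_i$ takes at most $V$ nonzero values. For $B=d(mV+1)^{1/d}\log(n+1)$, there is a $B$-bit policy $\pi'$ with the same marginals as $\pi$ such that $\mathcal J_{D_i}(\pi')\le d\,\mathcal J_{D_i}(\pi)$ for all $i$.*

Appendix A contains the proof. The policy in part (a) does not depend on the costs. It also increases every tail probability $\mathbb P(\max_{e\in\tau}C(e)>y)$ by a factor of at most $d$, so it covers high-probability state-wise constraints.

The next theorem, proved in Appendix B, shows that the factor $d$ cannot be improved.

**Theorem 2 (Matching Lower Bound).** *Let $d\ge1$ and $k,q\ge2$ be integers. There is an MMDP with zero reward, $m=(kq)^d$ indicator costs, $H\le4(d+1)k^d$, $|\mathcal S|\le2q^d$ and $|\mathcal A|=q$, in which some policy has $\mathcal J_{D_i}=q^{-d}$ for every $i$, while every $B$-bit policy $\pi'$ has*
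$$\frac1m\sum_{i=1}^m\mathcal J_{D_i}(\pi')\ \ge\ q^{-d}\left[1+d\left(1-\frac1q-\sqrt{\frac{B}{2k}}\right)\right].$$

**Corollary 1 (Exact Price of Memory).** *Let $0<\beta<1$, with $1/\beta$ not an integer. Consider MMDPs with at most $m$ indicator costs and $n\le m^2$. As $m\to\infty$, the supremum of the price of $m^\beta$ bits tends to $\lceil1/\beta\rceil$.*

*The same limit holds as $H\to\infty$ for $H^\beta$ bits, over MMDPs with horizon at most $H$, $n\le H^2$ and any number of arbitrary costs.*

*Proof.* Let $d=\lceil1/\beta\rceil$, so that $1/d<\beta<1/(d-1)$. For large $m$, Theorem 1(b) bounds the price by $d$.

For the lower bound, fix $q$ and apply Theorem 2 with depth $d-1$ and $k=\lfloor m^{1/(d-1)}/q\rfloor$. Then $n=O(m)$ and $m^\beta/k\to0$. The price is therefore at least $d-(d-1)/q-o(1)$. Now let $q\to\infty$.

For the second statement, use Theorem 1(a) and $k=\lfloor(H/(4d))^{1/(d-1)}\rfloor$. ∎

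The exponent 2 in the size restriction may be replaced by any larger constant.

The two theorems also match up to constants for smaller memories. Taking $q=2$ and $k=8\lceil B+1\rceil$ in Theorem 2 gives a price of at least $1+d/4=\Omega(\log m/\log(B+2))$. Conversely, let the costs be indicators, let $n$ be large and let $B\ge\log^{2+\eta}n$. Put $N=\min(H,m+1)$ and choose the least $d$ with $N^{1/d}\le B^{\eta/(3+\eta)}$. The policy of Theorem 1 then fits in $B$ bits, and its factor is $d=O_\eta(1+\log m/\log B)$.

## 5 Polynomial-Size Implementation

Even for the best $d$, the bound in Theorem 1(a) is of order $\log H\cdot\log n$ bits, which allows a superpolynomial number of memory states. We now reduce the cost of a level from $\log n$ bits to about $\log\log n$ bits.

The idea is to merge histories that reach the same state. Each merge changes the history the agent holds and may increase its cost, so merges must be few. We arrange this by reusing random priorities, which makes it exponentially unlikely that a history wins many merges.

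**Particles.** Fix integers $d\ge1$, $\Lambda\ge1$ and $k\ge2$ with $k^d\ge H$. For $0\le t<H$ and $0\le\ell\le d$, put
$$b_\ell(t)=k^{d-\ell}\lfloor t/k^{d-\ell}\rfloor .$$
An *$\ell$-block* is a maximal interval of times on which $b_\ell$ is constant. The *$\ell$-prefix* of a history of length $t$ consists of its first $b_\ell(t)$ transitions. Thus the $0$-prefix is empty and the $d$-prefix is the whole history.

A *particle* is a pair $(g,c)$ of a history and a counter $c\in\{0,\dots,\Lambda-1\}^d\cup\{\bot\}$. The symbol $\bot$ denotes failure. We maintain a probability distribution $\mu$ on particles, initially concentrated on $(\emptyset,\mathbf 0)$. *Class $c$* is the restriction of $\mu$ to particles with counter $c$.

Draw independent standard exponential variables $\xi(\ell,r,y)$, one for each level $\ell$, each $r\in\{0,\dots,\Lambda-1\}$ and each history $y$.

**Update from time $t-1$ to time $t$.**

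1. *Extension.* Split each particle $(g,c)$ into its one-step extensions, in proportion to $\pi(a|g)P_{t-1}(s'|s,a)$. If $c\ne\bot$, reset $c_\ell$ to $0$ for each $\ell$ such that $t$ begins an $\ell$-block.

2. *Thinning.* Go through the counters $c\ne\bot$ in lexicographic order, and for each of them through $\ell=1,\dots,d$. Call this *round $(t,c,\ell)$*. Partition class $c$ into *groups* by last state and $(\ell-1)$-prefix. Partition each group into *families* by $\ell$-prefix $y$, and write $\mu(y)$ for the mass of a family. In each group:
   - Give counter $\bot$ to every family with $\mu(y)\le2^{-\Lambda}$.
   - Sort the other families into the *bands* $2^{-j}<\mu(y)\le2^{1-j}$, for $j=1,\dots,\Lambda$.
   - *Merge* each band that has at least $3\Lambda$ families. The winner is the family minimizing $\xi(\ell,c_\ell,y)/\mu(y)$. Its particles receive all the mass of the band, in proportion to their own masses. Their $\ell$-th counter increases by one. If $c_\ell=\Lambda-1$, their counter becomes $\bot$ instead.

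3. *Clean-up.* For each state, move the mass of all $\bot$-particles ending there to one of them. Choose it in proportion to mass, using fresh randomness.

At time $H$ we only extend the histories.

**The policy.** Draw the variables $\xi$ and the clean-up randomness before the episode. The agent holds a particle $(g,c)$, acts according to $\pi(\cdot|g)$, and extends $g$ by the transition it observes. It then follows the mass of its particle. In particular, when its band is merged, it jumps to a particle of the winning family, chosen in proportion to mass.

Given the randomness drawn in advance, $\mu$ is the law of the agent's particle. The agent's memory is the index of this particle among those ending in the current state.

**Theorem 3 (Polynomial-Size Policies).** *Let $0<\varepsilon\le1/4$, $L=\log(n/\varepsilon)$, and let $d\ge1$ be an integer. For every policy $\pi$ there is a $B$-bit policy $\pi'$ with the same marginals such that*
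$$\mathbb E_{\pi'}f(\tau)\le\alpha\,\mathbb E_\pi f(\tau)+\varepsilon\qquad\text{for every trajectory cost } f\le1,$$
*where $B=O(d\log(dL))$ and $\alpha=O\big(dH^{1/d}(L+d\log(dL))\big)$.*

*In particular, for each fixed $\eta>0$ one can have $\alpha=O_\eta(L^{2+\eta})$ with $(HL)^{O_\eta(1)}$ memory states.*

Appendix C contains the proof. Neither bound depends on the number of constraints. In the last case, drawing a controller takes polynomially many arithmetic operations and evaluations of $\pi$. The construction can therefore be applied to a policy given as a black box, provided the kernels are known.

## 6 Computational Complexity

Consider the following promise problem, $\mathrm{Gap}(\alpha)$. The input is an explicitly listed MMDP with rational data and costs in $[0,1]$, a reward target $\rho$, limits $w_i$, and an integer $1/\varepsilon\ge4$ in unary.

- **Yes:** some policy has $\mathcal J_0\ge\rho$ and $\mathcal J_{D_i}\le w_i$ for all $i$.
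- **No:** no policy has $\mathcal J_0\ge\rho$ and $\mathcal J_{D_i}\le\alpha w_i+\varepsilon$ for all $i$.

Both cases allow policies with unlimited memory.

**Theorem 4 (Complexity of Approximate Feasibility).**

*(a) For every constant $\alpha\ge1$, $\mathrm{Gap}(\alpha)$ is PSPACE-hard, even with zero reward and indicator costs.*

*(b) For every $\eta>0$ there is a constant $\kappa$ such that $\mathrm{Gap}\big(\kappa\log^{2+\eta}(n/\varepsilon)\big)$ is in NP.*

Appendix D contains the proof. Unless NP = PSPACE, the problem becomes strictly easier as the factor grows from a constant to a polylogarithm.

## 7 Conclusion and Future Work

We determined the worst-case value of the running maxima that an MMDP policy carries. With $m^\beta$ bits, the constraint values grow by a factor of $\lceil1/\beta\rceil$. With polynomially many memory states, they grow by at most a polylogarithmic factor, up to a small additive error. Both constructions preserve all marginals, so they extend the Derman–Strauch theorem from cumulative costs to state-wise costs.

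**Limitation and future work.** Our results concern finite MDPs, and they compress a given policy without showing how to find a good one. With $O(\log n)$ bits, a gap remains between $\Omega(\log n/\log\log n)$ and $O(\log^{2+\eta}n)$. With no memory at all, Theorem 2 gives a price of $\Omega(\log H)$, and we do not know whether a polylogarithmic upper bound holds.

## A Proof for Theorem 1

Let $\pi$ have $N$ stages, and let $\pi'$ be the policy of Section 4.

**Memory.** At a decision time, one call per level is active. Each has stored at most $k-1$ items, and an item has at most $n$ possible values. The table and the stored items determine the argument $g$ of every active call. By properties 1 and 2 of stages, the call at level 1 needs nothing more. Hence there are at most $(n+1)^{d(k-1)}$ memory states. Since $k-1<N^{1/d}$, it suffices to have $dN^{1/d}\log(n+1)$ bits.

**Cost.** A table entry whose argument $g$ has length $H$ is deterministic. Any other entry is read at most once in an episode, because successive reads at the same level use longer histories. We may therefore regard each entry as sampled at the moment it is read.

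**Lemma 1.** *Let $g$ be a history of positive probability under $\pi$ that ends at a stage boundary. Suppose $\mathrm{Run}(g,\ell)$ starts at the endpoint of $g$. Let $X$ be the set of transitions actually made during the call, and let $G\sim Q_\ell(g)$. Then:*

1. *The final time and state of the call have the law of the endpoint of $G$.*
2. *$\mathbb P(e\in X)=\mathbb P(e\in G\setminus g)$ for every transition $e$.*
3. *$\mathbb E f(X\mid g)\le\ell\,\mathbb E f(G\mid g)$ for every trajectory cost $f$.*

*Proof.* For $\ell=1$, the set $g\cup X$ has the law of $G$.

Let $\ell\ge2$, and let $X_j$ be the set of transitions made in the $j$-th subcall. Condition on everything before that subcall. By induction, $p_j$ has the endpoint law of $Q_{\ell-1}(g_{j-1})$. The table then samples from the conditional law given $p_j$, so $g_j\sim Q_{\ell-1}(g_{j-1})$. It follows that $g_k\sim Q_\ell(g)$, which proves claim 1.

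Transitions carry their times, so the sets $X_j$ are disjoint. By induction,
$$\mathbb P(e\in X)=\sum_j\mathbb P(e\in X_j)=\sum_j\mathbb P(e\in g_j\setminus g_{j-1})=\mathbb P(e\in g_k\setminus g).$$
This proves claim 2.

Since $g\subseteq g_{j-1}\subseteq g_k$, monotonicity and submodularity give
$$f(X\mid g)\le f(g_k\mid g)+\sum_jf(X_j\mid g_k)\le f(g_k\mid g)+\sum_jf(X_j\mid g_{j-1}).$$
By induction, the last sum has expectation at most
$$(\ell-1)\sum_j\mathbb E f(g_j\mid g_{j-1})=(\ell-1)\,\mathbb E f(g_k\mid g).$$
This proves claim 3. ∎

Since $k^d\ge N$, the law $Q_d(\emptyset)$ is that of a whole trajectory of $\pi$. Taking $N=H$ proves part (a).

For part (b), write $\mathbf M_t=(M_{1t},\dots,M_{mt})$ and define
$$\tilde\pi(a\mid t,s,\mathbf M)=\mathbb P_\pi(a_t=a\mid s_t=s,\ \mathbf M_t=\mathbf M).$$
The pair $(s_t,\mathbf M_t)$ is a controlled Markov process. By induction on $t$, the triple $(s_t,\mathbf M_t,a_t)$ has the same law under $\tilde\pi$ and $\pi$. Hence the two policies have the same marginals and the same values $\mathcal J_{D_i}$.

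Mark a transition if it changes $\mathbf M$ or is the last one. The marked transitions determine $\mathbf M_t$, and each coordinate changes at most $V$ times. Thus $\tilde\pi$ has $mV+1$ stages. Compressing $\tilde\pi$ proves part (b). ∎

## B Proof for Theorem 2

**The instance.** A *node* of depth $\ell\le d$ is a sequence $((j_1,x_1),\dots,(j_\ell,x_\ell))$ of positions $j_i\in[k]$ and colors $x_i\in[q]$. Write $v(j,x)$ for a child of $v$. The *leaves* are the $(kq)^d$ nodes of depth $d$.

We define two procedures. At a leaf, each of them visits the leaf and returns. At any other node $v$ they act as follows.

> **$\mathrm{Choose}(v)$.** For $j=1,\dots,k$: the agent picks a color $y_j$, and $\mathrm{Choose}(v(j,y_j))$ is executed.
>
> **$\mathrm{Play}(v)$.** For $j=1,\dots,k$: nature draws a uniform color $x_j$, and $\mathrm{Play}(v(j,x_j))$ is executed. After the loop, $\mathrm{Choose}(v)$ is executed.

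An episode executes $\mathrm{Play}$ at the root. Moving to a child takes one step, and so does returning from it. Each leaf has one cost function, which equals 1 on the steps that enter that leaf and 0 on all others.

The sequence of instructions does not depend on the colors. The time therefore determines the current instruction and all positions, and the state need only hold the colors of the current node. This gives $|\mathcal S|\le2q^d$.

Nodes of depth $\ell$ are entered $(\ell+1)k^\ell$ times. Of these entries, $k^\ell$ come from the loops of $\mathrm{Play}$, and $k^\ell$ come from the closing $\mathrm{Choose}$ calls at each smaller depth. Hence
$$H=2\sum_{\ell=1}^d(\ell+1)k^\ell\le4(d+1)k^d .$$

Call a node *played* if $\mathrm{Play}$ is executed there. Exactly $k^\ell$ nodes of depth $\ell$ are played, and each leaf is played with probability $q^{-d}$. An agent with full memory can repeat nature's colors in every $\mathrm{Choose}$ call. It then visits only played leaves, so $\mathcal J_{D_i}=q^{-d}$ for all $i$.

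**Bounded memory.** The sum $\sum_i\mathcal J_{D_i}$ is the expected number of distinct leaves visited. It suffices to bound this sum for a deterministic controller.

Condition on the history up to a call $\mathrm{Play}(v)$, where $v$ has depth $\ell<d$. Nature's colors $x_1,\dots,x_k$ in this call are independent and uniform. When the closing $\mathrm{Choose}(v)$ begins, the time and state do not depend on these colors. Nature makes no move during $\mathrm{Choose}(v)$. So the agent's colors $(y_1,\dots,y_k)$ at $v$ are a function of its memory at that moment, and they lie in a fixed list of at most $2^B$ vectors.

For a fixed vector, the number of agreements with $x$ is binomial with mean $k/q$. By Hoeffding's lemma it is sub-Gaussian with variance proxy $k/4$. The expected maximum over the list is therefore at most $k/q+\sqrt{kB(\ln2)/2}$. Consequently
$$\mathbb E\,|\{j:y_j\ne x_j\}|\ge\theta k,\qquad \theta:=1-\frac1q-\sqrt{\frac B{2k}} .$$

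Each disagreement executes $\mathrm{Choose}$ at an unplayed child of the played node $v$. This visits $k^{d-\ell-1}$ distinct leaves below that child. The subtrees rooted at unplayed children of played nodes are pairwise disjoint and contain no played leaf. Hence
$$\sum_i\mathcal J_{D_i}\ \ge\ k^d+\sum_{\ell=0}^{d-1}k^\ell\cdot\theta k\cdot k^{d-\ell-1}=k^d(1+d\theta).$$
Dividing by $m=(kq)^d$ completes the proof. ∎

## C Proof for Theorem 3

Let $\pi'$ be the policy of Section 5. We bound its size, marginals, failure probability and cost in turn, and then choose the parameters.

**Lemma 2 (Size).** *After each update, at most $K:=(3\Lambda^3)^d+1$ particles end in any given state.*

*Proof.* Increasing a counter moves mass to a lexicographically later class. So all arrivals in class $c$ at time $t$ precede its rounds, and from then on the class only loses particles.

After round $(t,c,\ell)$, each group has fewer than $3\Lambda$ families in each of $\Lambda$ bands. Its number of families thus stays below $3\Lambda^2$ for the rest of the update. A family at level $\ell$ is a group at level $\ell+1$, and a family at level $d$ is a single particle. So each of the $\Lambda^d$ classes has at most $(3\Lambda^2)^d$ particles per state. Clean-up leaves at most one $\bot$-particle per state. ∎

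Thinning creates no new histories, so at most $K|\mathcal S|^2|\mathcal A|$ histories are present during an update. There are at most $Hd\Lambda^d\le HdK$ rounds. The total number of families examined in all rounds is therefore at most
$$W:=dnK^2 .$$

**Lemma 3 (Unbiased Merges).** *At the start of round $(t,c,\ell)$, class $c$ is independent of the collection of variables $\xi(\ell,c_\ell,y)$ with $y$ of length $b_\ell(t)$. Consequently, for each history $g$, the expected mass that the merges of this round deliver to $g$ equals the expected mass they take from $g$.*

*Proof.* Put $r=c_\ell$. These variables are not read before the current $\ell$-block. Within the block, they are read only in level-$\ell$ rounds of classes whose $\ell$-th counter is $r$.

In such a round they do not affect which mass leaves the class. They affect only where that mass arrives, and it arrives with $\ell$-th counter $r+1$ or with $\bot$. Within the block the $\ell$-th counter never decreases, and $\bot$ is permanent. Moreover, a round makes its decisions from its own class alone. By induction over the operations in the block, all classes with $\ell$-th counter at most $r$ are functions of the other random variables. This proves independence.

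Now condition on class $c$, and let $Y$ be a merged band of total mass $\mu(Y)$. The ratios $\xi(\ell,r,y)/\mu(y)$ are independent exponentials with rates $\mu(y)$. So family $y$ wins with probability $\mu(y)/\mu(Y)$. If it wins, its particle $(g,c)$ receives mass $\mu(Y)\mu(g,c)/\mu(y)$. The expected mass received is $\mu(g,c)$. ∎

Write $\bar\mu=\mathbb E\mu$, which is the unconditional law of the agent's particle. By Lemma 3, a round changes $\bar\mu$ only by relabeling counters. Clean-up does not change $\bar\mu$. By induction on time,
$$\sum_c\bar\mu(g,c)=\mathbb P_\pi(g)\tag{1}$$
holds throughout, where the sum includes $\bot$. Immediately after an extension, the last transition of the agent's particle is the transition it actually made. Hence $\pi'$ and $\pi$ have the same marginals.

**Lemma 4 (Failure).** *The probability that the agent ever holds a $\bot$-particle is at most $3W2^{-\Lambda}$.*

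*Proof.* Families of mass at most $2^{-\Lambda}$ send total mass at most $W2^{-\Lambda}$ to $\bot$. It remains to bound the probability that some merge occurs with $c_\ell=\Lambda-1$.

Call a merge *bad* if the winner's variable $\xi$ exceeds $1/2$. Masses within a band differ by a factor of less than 2. So in a bad merge, the variables of all families in the band exceed $1/4$. There are at least $3\Lambda$ of them. By Lemma 3 this has conditional probability at most $e^{-3\Lambda/4}\le2^{-\Lambda}$. Hence a bad merge occurs with probability at most $W2^{-\Lambda}$.

Fix an $\ell$-block. At its start, all $\ell$-th counters are zero. Later extensions and merges at other levels create no new combination of an $\ell$-prefix and an $\ell$-th counter. So the combination $(y,r+1)$ can appear only after $y$ wins a level-$\ell$ merge with counter $r$.

It follows that a prefix $y$ that wins with counter $\Lambda-1$ has won with every counter $0,\dots,\Lambda-1$. If no merge is bad, then $\xi(\ell,r,y)\le1/2$ for all $\Lambda$ values of $r$. For a given $y$ this has probability $(1-e^{-1/2})^\Lambda\le2^{-\Lambda}$.

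The candidates for $y$ are the histories present at the start of the block, before thinning. There are at most $K|\mathcal S|^2|\mathcal A|$ of them, and they are determined before these variables are read. A union bound over the candidates and the at most $dH$ blocks gives at most $W2^{-\Lambda}$. ∎

**Lemma 5 (Cost).** *Let $\mathcal G$ be the event that the agent never holds a $\bot$-particle. For every trajectory cost $f$,*
$$\mathbb E_{\pi'}[f(\tau)\mathbf 1_{\mathcal G}]\le(1+dk\Lambda)\,\mathbb E_\pi f(\tau).$$

*Proof.* For a history $g=(e_0,\dots,e_{t-1})$ and $u<t$, define the increment
$$D_u(g)=f(\{e_u\}\mid\{e_0,\dots,e_{u-1}\})\ge0.$$
Put $F=\mathbb E_\pi f(\tau)=\sum_u\mathbb E_\pi D_u$.

The actual trajectory is contained in the union of all histories that the agent holds. On $\mathcal G$, this union grows only through extensions and merges. By submodularity, the resulting increases of $f$ are at most the following nonnegative charges.

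- An extension to a history $g$ of length $t$ is charged $D_{t-1}(g)$.
- A jump to $g$ in round $(t,c,\ell)$ is charged $\sum_{u=b_{\ell-1}(t)}^{t-1}D_u(g)$. This is valid because the $(\ell-1)$-prefix of $g$ is already in the union.

By (1), the extension charges have total expectation $F$. We bound the jump charges with a potential.

Let $t_\ell\in\{0,\dots,k-1\}$ be the $\ell$-th base-$k$ digit of $t$, so that $t=\sum_{\ell=1}^d t_\ell k^{d-\ell}$. For $u<t<H$, put
$$\nu_u(t,c)=\sum_{\ell:\ b_{\ell-1}(t)\le u}\big[\Lambda(k-t_\ell)-c_\ell\big],\qquad \nu_u(t,\bot)=0.$$
Each bracket lies between $1$ and $k\Lambda$, so $0\le\nu_u\le dk\Lambda$. We need two properties.

First, a change of counter during thinning never increases $\nu_u$. A level-$\ell$ merge lowers it by at least 1 whenever $b_{\ell-1}(t)\le u$.

Second, the step from $t-1$ to $t$ does not increase $\nu_u$ for $u<t-1$. To see this, consider the $\ell$-th term. If $t$ begins an $(\ell-1)$-block, the term is absent at time $t$. If $t$ begins an $\ell$-block but not an $(\ell-1)$-block, then $t_\ell$ rises by 1, which outweighs the reset of $c_\ell$. Otherwise the term is unchanged.

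Now define
$$\Phi=\sum_{g,c}\bar\mu(g,c)\sum_{u<t}D_u(g)\,\nu_u(t,c).$$
The potential starts at zero and is always nonnegative. By the second property and (1), the extension to time $t$ raises it by at most $dk\Lambda\,\mathbb E_\pi D_{t-1}$. Clean-up leaves it unchanged.

In round $(t,c,\ell)$, let $o(g)$ be the expected mass that merges take from $g$. By Lemma 3, $o(g)$ is also the probability that the agent jumps to $g$. The expected jump charge in the round is therefore
$$\sum_go(g)\sum_{u=b_{\ell-1}(t)}^{t-1}D_u(g).$$
In $\bar\mu$, the same mass $o(g)$ keeps its history and has its counter advanced. By the first property, $\Phi$ falls by at least the displayed amount. Summing over all rounds, the jump charges have total expectation at most $dk\Lambda F$. ∎

**Parameters.** Take $k=\max(2,\lceil H^{1/d}\rceil)$ and $\Lambda=\lceil\kappa_0(L+d\log(dL))\rceil$, where $\kappa_0\ge2$ is an absolute constant. Since $L\ge2$, we have $\log K=O(\log\kappa_0\cdot d\log(dL))$. For $\kappa_0$ large enough it follows that
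$$\Lambda\ge L+\log(3d)+2\log K,$$
which says that $3W2^{-\Lambda}\le\varepsilon$. Lemmas 2, 4 and 5 now give the first statement, with $B=\log K$ and $\alpha=1+dk\Lambda$.

For the second statement, take $d=\max(1,\lceil\log H/(\eta\log L)\rceil)$. Then $H^{1/d}\le L^\eta$ and
$$d\log(dL)=O_\eta(\log H+\log L)=O_\eta(L).$$
This gives the stated bounds on $\alpha$ and $2^B$. ∎

## D Proof for Theorem 4

### D.1 Membership in NP

On a Yes instance, Theorem 3 gives a mixture of polynomial-size controllers that meets the reward target and the relaxed limits. By Carathéodory's theorem, $m+2$ controllers suffice. They form the certificate.

For each controller and each $i$, the verifier computes $\mathcal J_0$ and $\mathcal J_{D_i}$ exactly by forward recursion over $(s_t,z_t,M_{it})$. It tracks one running maximum at a time, and that maximum has at most $n+1$ values. It then solves a linear program for mixture weights that meet the reward target and the relaxed limits. All of this takes polynomial time. On a No instance, no such weights exist. ∎

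### D.2 PSPACE-Hardness

We use the theorem of Condon et al. (1997) that PSPACE has random-debater systems whose verifier uses logarithmic randomness and reads a constant number of bits. Writing each test of the verifier in conjunctive normal form gives the following statement.

**Theorem (Condon, Feigenbaum, Lund and Shor).** *There are constants $r$ and $\gamma>0$ for which the following promise problem is PSPACE-hard. The input is a CNF formula with $r$ literals per clause. Its variables $u_1,\dots,u_k$ are set in order, each either by a player who sees the earlier values or by a fair coin. In a Yes instance, some strategy always satisfies all clauses. In a No instance, every strategy leaves an expected fraction of at least $\gamma$ of the clauses unsatisfied.*

**The instance.** Fix a constant integer $d\ge2$ with $d\gamma/r>\alpha$. We use the nodes, leaf costs and procedure $\mathrm{Choose}$ of Appendix B, with $k$ positions and colors $\{0,1\}$. At a non-leaf node, $\mathrm{Play}$ is changed as follows.

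> **$\mathrm{Play}(v)$.** Nature draws a fair bit $\phi$, which stays in the state until the call returns.
>
> For $j=1,\dots,k$: the agent or a coin sets $u_j$, as the formula prescribes, and $\mathrm{Play}(v(j,u_j\oplus\phi))$ is executed.
>
> Then, for each clause, the agent selects one of its literals. If that literal is made true by giving variable $j$ the value $b$, $\mathrm{Choose}(v(j,b\oplus\phi))$ is executed.

The state is the call stack, which holds a position, a color and a bit $\phi$ for each active level. All episodes have the same length. Since $d$ is constant, the MDP has polynomial size. Set $R=0$, $\rho=0$ and $w_i=\varepsilon=2^{-d}$.

**Yes instances.** At each played node, the agent follows a winning strategy, using only the values $u_j$ set at that node. It selects true literals, and in every $\mathrm{Choose}$ call it repeats the played colors. It therefore visits only played leaves.

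Given that $v$ is played, the bit $u_j\oplus\phi$ is uniform. So each child of $v$ is played with conditional probability $1/2$. Every leaf is visited with probability $2^{-d}$, as required.

**No instances.** Let $\omega_j$ be the fraction of all literal occurrences that involve variable $j$, so that $\sum_j\omega_j=1$. Give a node with positions $j_1,\dots,j_\ell$ the weight $\omega(v)=\prod_i\omega_{j_i}$. Then:

- The leaves have total weight $2^d$.
- The played nodes of each depth have total weight 1.
- $\mathrm{Choose}(v)$ visits leaves of total weight $\omega(v)$.

Fix any policy, and condition on the history up to a call $\mathrm{Play}(v)$ at a non-leaf node. The agent's behavior in this call induces a randomized strategy for the formula, since nothing it observes reveals a later coin. So an expected fraction of at least $\gamma$ of the clauses is unsatisfied.

Let $J$ be the set of positions $j$ at which this call executes $\mathrm{Choose}$ on the unplayed child of $v$. Every unsatisfied clause contains a variable in $J$. Hence $\mathbb E\sum_{j\in J}\omega_j\ge\gamma/r$. The call therefore visits leaves of expected total weight at least $\omega(v)\gamma/r$ below unplayed children of $v$.

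As in Appendix B, these subtrees are pairwise disjoint and contain no played leaf. Summing over all played nodes gives
$$\sum_{\text{leaves } i}\omega(i)\,\mathcal J_{D_i}\ \ge\ 1+\frac{d\gamma}{r}\ >\ 1+\alpha .$$
The weights sum to $2^d$, so some leaf has $\mathcal J_{D_i}>(1+\alpha)2^{-d}=\alpha w_i+\varepsilon$. Thus the MMDP is a No instance of $\mathrm{Gap}(\alpha)$. ∎
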